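\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Ranking Quantilized Games with a Frozen Leaderboard:\\ Convergence of Nash Equilibria and the Effect of Interim Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection competition that motivates ranking quantilized mean-field games. Each of $N$ agents steers a Brownian state on $[0,1]$ at quadratic cost, and the $k$ highest terminal states each receive a prize $\rho$. A leaderboard displays all states until a time $\tau$ and is then frozen. Nash equilibria exist for all parameters. For every prize and every $\tau<1$, all of them approach the mean-field equilibrium. The mean-square error in payoffs and in the terminal distribution function is $O(\log N/N)$, uniformly in $k$ and in the initial states. For a leaderboard that is never frozen, we obtain $O(N^{-7/12})$ when $\rho\le1/4$.

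The mean-field limit does not depend on $\tau$. In the same regimes, for a common initial state and $k/N$ converging in $(0,1)$, we find the first correction, which does. Every equilibrium moves a fraction $\kappa(\tau)/\sqrt N$ of the winners and of the losers onto the cutoff, where $\kappa$ is explicit and decreases strictly to zero. In such large competitions, a longer leaderboard therefore improves the winners, worsens the losers and lowers the average payoff. It also lowers the average effort whenever at most half of the agents are selected. Finally, from a common initial state, no rule for awarding the $k$ prizes and no feedback policy can induce a higher average effort cost than the mean-field equilibrium.
\end{abstract}

\section{Introduction}

Mean-field games (MFGs) replace a game among many agents by a control problem and a consistency condition \cite{HMC,LL}. The replacement is usually justified by showing that the limiting strategies form an $\epsilon$-Nash equilibrium. This leaves open whether the actual equilibria of the finite game resemble the limit. It also says nothing about features of the finite game that disappear in the limit.

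Both issues arise for the ranking quantilized MFGs of Foguen Tchuendom, Firoozi and Breton \cite{FFB}. There, a coordinator such as a venture capital firm selects the agents who finish above the sample $\alpha$-quantile. The authors represent the wish to be selected by a quadratic or semi-quadratic penalty, prove the $\epsilon$-Nash property for the former, and propose the coordinator's problem for future work. One of the coordinator's simplest decisions is whether to tell the competitors where they stand. The limiting model cannot inform this decision, since its cutoff is deterministic and a leaderboard reveals nothing.

In this work, the agents are paid for selection itself, so their payoffs jump at the quantile. We analyze all Nash equilibria of the $N$-player game, precisely enough to compare feedback policies. The limiting model is a terminal ranking game, solved for a common initial state by Bayraktar and Zhang \cite{BZ21}. Approximate equilibria of rank-based diffusion games are constructed in \cite{BZ16,BCZ,AKWZ}. Convergence of exact equilibria is known for Poisson races and for stopping contests \cite{NZ19,NZ23}. The general convergence theorems for closed-loop equilibria in \cite{CDLL,Lacker} require smooth or continuous couplings, and so exclude a selection prize.

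The effect of interim feedback is a classical question in contest theory. In the basic two-player, two-period tournament with quadratic costs, expected effort does not depend on feedback \cite{Aoyagi,Ederer}. Optimal feedback is known when output consists of Poisson successes \cite{EGKR}. Estimates from prediction contests suggest that a leaderboard improves the outcome while reducing the number of submissions \cite{LM}. We know of no earlier determination of the effect for many agents with Brownian states.

Our contributions are the following.
\begin{itemize}
\item For a common initial state, the mean-field payoff is a lower bound on the average equilibrium payoff. This holds for every $N$, every information structure and every rule for awarding the $k$ prizes (Theorem \ref{thm:bound}).
\item The leaderboard game has a Nash equilibrium for all parameters (Theorem \ref{thm:exist}). Every equilibrium is close to the mean-field one, by a non-asymptotic estimate. The estimate covers all prizes if the leaderboard is frozen before the deadline, and prizes $\rho\le1/4$ otherwise (Theorem \ref{thm:conv}).
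\item In these regimes, for a common initial state and a selected fraction converging in $(0,1)$, we compute the $N^{-1/2}$ correction to the laws of the winners and the losers and to the average payoff. It is the same for all equilibria (Theorem \ref{thm:exp}), and it determines the effect of a leaderboard in large competitions (Corollary \ref{cor}).
\end{itemize}
Two ideas are borrowed. We describe incentives by continuation values, as in \cite{Sannikov}, and we compare Nash values with the mean-field value evaluated at the empirical measure, as in \cite{CDLL}. Here the derivatives of that value blow up at the deadline. The main new steps are a submartingale property of $\sum_i e^{-Y^i}$, where the $Y^i$ are the continuation values, and two estimates that hold for every configuration of the agents.

Section \ref{sec:model} presents the models. Section \ref{sec:general} treats arbitrary rules and Section \ref{sec:leader} treats leaderboards. Section \ref{sec:app} returns to venture investments, and Section \ref{sec:end} concludes.

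\section{Ranking Quantilized Games with a Selection Prize}\label{sec:model}

\subsection{$N$-Player Game Model}

In \cite{FFB}, the states follow $dx^i_t=(\gamma_t+bu^i_t)dt+\sigma dw^i_t$ on $[0,T]$, and effort costs $\frac r2\int_0^T(u^i_t)^2dt$. Suppose that selection is worth $\Pi>0$. Subtracting $\int_0^t\gamma$ and rescaling time, space and payoffs leaves the single parameter $\rho=b^2\Pi/(r\sigma^2)$. Agent $i$ then maximizes
\begin{equation}
J_i=\E\Big[\rho\one_{A_i}-\frac12\int_0^1(a^i_t)^2dt\Big],\qquad dX^i_t=a^i_t\,dt+dW^i_t,\quad X_0^i=x_i .
\end{equation}
Here $x\in\R^N$ is known to all, $A_i$ is the event that $i$ is selected, and $\sum_i\one_{A_i}=k$ with $1\le k<N$. We put
\[
\alpha=1-k/N,\qquad \beta=\alpha+(1-\alpha)e^{-\rho},\qquad\text{so that}\quad \sum_i e^{-\rho\one_{A_i}}=N\beta .
\]

We use the weak formulation. On a filtered space $(\Omega,(\F_t),\PP^0)$, the process $X$ is an $N$-dimensional Brownian motion started at $x$, and $A_i\in\F_1$. Agent $i$ observes a subfiltration $(\F^i_t)$ to which $X^i$ is adapted. All filtrations satisfy the usual conditions. A strategy is an $(\F_t^i)$-progressive process $a^i$ such that $\int a^idX^i$ is a BMO martingale. Writing $L^i$ for its stochastic exponential, a profile of strategies defines $d\PP=\prod_iL^i_1\,d\PP^0$, under which $W$ is a Brownian motion. Thus the other agents react to a deviation through whatever they observe. In a Nash equilibrium no agent can increase $J_i$ unilaterally, and $v_i$ denotes the equilibrium payoff.

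We use two standard facts \cite{Kaz}. First, a Girsanov change of measure by a continuous BMO martingale preserves BMO, and both the density and its inverse satisfy conditional reverse H\"older inequalities. The constants depend only on the BMO norm. Second, if $c\ge0$ is progressive and $\E[\int_t^1c_u du\,|\,\F_t]\le K$ for all $t$, then
\begin{equation}\label{eq:JN}
\E\exp\Big(\lambda\int_0^1c_u\,du\Big)\le(1-\lambda K)^{-1},\qquad 0\le\lambda<1/K .
\end{equation}

We write $\Gamma_{y,s}$ for the law $\mathcal N(y,s)$, $\Gamma=\Gamma_{0,1}$, $\varphi$ and $\Phi$ for the density and distribution function of $\Gamma$, and $\mu(f)=\int f d\mu$. Unless stated otherwise, the positive constants $c,C$ depend only on $\rho$.

\subsection{Limiting Model}

Let $g$ be bounded and Borel. An agent at $(t,y)$ with terminal reward $g$ has value $\log\Gamma_{y,1-t}(e^g)$. The optimal feedback is the $y$-derivative of this value, and the optimal terminal law is proportional to $e^g\,\Gamma_{y,1-t}$ \cite[Section 2]{BZ21}. For $g=\rho\one_{(q,\infty)}$, the value, the effort and the probability of selection are $V$, $B$ and $S$ evaluated at $(t,y-q)$, where $s=1-t$ and
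\[
V(t,z)=\log\big(1+(e^\rho-1)\Phi(z/\sqrt s)\big),\qquad B=\partial_zV,\qquad S=\frac{1-e^{-V}}{1-e^{-\rho}} .
\]
Direct differentiation gives
\begin{equation}\label{eq:V}
\partial_tV+\tfrac12\partial_zB+\tfrac12B^2=0,\qquad B=e^{-V}(e^\rho-1)\frac{\varphi(z/\sqrt s)}{\sqrt s},\qquad \partial_zB=-B\Big(\frac zs+B\Big).
\end{equation}

For an initial law $\mu_0$, the quantilized consistency condition requires that a fraction $1-\alpha$ finish above the cutoff $\bar q$. Equivalently,
\begin{equation}\label{eq:cons}
\int e^{-V(0,y-\bar q)}\mu_0(dy)=\beta .
\end{equation}
The left side increases continuously and strictly from $e^{-\rho}$ to $1$, so $\bar q$ exists and is unique. The terminal law is
\begin{equation}\label{eq:mu}
\bar\mu=e^{\rho\one_{(\bar q,\infty)}}\int e^{-V(0,y-\bar q)}\,\Gamma_{y,1}\,\mu_0(dy),
\end{equation}
and $\bar F$ denotes its distribution function. We always take $\mu_0=\frac1N\sum_i\delta_{x_i}$. For a common initial state $x=0$, the payoff is $\bar v=-\log\beta$, and
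\[
\Phi(\bar q)=\alpha/\beta,\qquad \bar\mu=\beta e^{\rho\one_{(\bar q,\infty)}}\Gamma .
\]

\section{General Formulation}\label{sec:general}

In this section the filtrations $(\F^i_t)$ and the events $A_i$ are arbitrary. This allows private messages, lotteries and path-dependent selection. Fix a Nash equilibrium and define the continuation values
\[
Y^i_t=\E\Big[\rho\one_{A_i}-\frac12\int_t^1(a^i_u)^2du\,\Big|\,\F^i_t\Big].
\]

\begin{lemma}\label{lem:foc}
There is an $(\F^i_t)$-martingale $O^i$ orthogonal to $W^i$ such that
\[
dY^i=\tfrac12(a^i)^2dt+a^idW^i+dO^i .
\]
Both $Y^i$ and $e^{-Y^i}$ are submartingales, $0\le Y^i\le\rho$, and $\E[\int_t^1(a^i_u)^2du\,|\,\F^i_t]\le\rho^2/4$.
\end{lemma}

\begin{proof}
Write the square-integrable martingale $Y^i-\frac12\int(a^i)^2dt$ as $Y^i_0+\int\zeta\,dW^i+O^i$. For bounded $(\F^i_t)$-progressive $c$, the deviation $a^i+\epsilon c$ multiplies $\PP$ by the stochastic exponential of $\epsilon\int c\,dW^i$. The derivative of $J_i$ at $\epsilon=0$ is therefore $\E\int_0^1 c(\zeta-a^i)dt$. It vanishes for all $c$, so $\zeta=a^i$.

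The process $Y^i$ is bounded because $a^i$ is in BMO. In It\^o's formula for $e^{-Y^i}$, the two terms in $(a^i)^2$ cancel, and the remaining finite-variation terms are nonnegative by convexity. Hence $e^{-Y^i}$ is a submartingale. With $p=\PP(A_i|\F^i_t)$, Jensen's inequality at time $1$ gives
\begin{equation}\label{eq:sub}
e^{-Y^i_t}\le\E[e^{-\rho\one_{A_i}}|\F_t^i]=1-p+pe^{-\rho}.
\end{equation}
Thus $0\le Y^i_t\le\rho p$. The expected remaining cost is $\rho p-Y^i_t$, which is at most $\rho^2/8$ by \eqref{eq:sub} and Hoeffding's lemma.
\end{proof}

\begin{theorem}\label{thm:bound}
Every Nash equilibrium satisfies $\frac1N\sum_ie^{-v_i}\le\beta$. If $x=0$, then the average payoff is at least $\bar v$, the average expected effort cost is at most its mean-field value $\rho(1-\alpha)-\bar v$, and the expected number of agents finishing above $\bar q$ is at most $k$.
\end{theorem}

\begin{proof}
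By \eqref{eq:sub} and Jensen's inequality, $e^{-v_i}\le\E e^{-\rho\one_{A_i}}$. Summing gives the first claim. For $x=0$, convexity gives the bound on payoffs. The bound on costs follows because the prizes total $k\rho$.

The expected cost of agent $i$ is the relative entropy of $\PP$ with respect to $(L^i_1)^{-1}\PP$, under which $X^i_1$ has law $\Gamma$. So the average law $\mu$ of the terminal states satisfies $H(\mu|\Gamma)\le\rho(1-\alpha)-\bar v$. The right side is the relative entropy of Bernoulli$(1-\alpha)$ with respect to Bernoulli$(p)$, where $p=\Gamma((\bar q,\infty))<1-\alpha$. Since this entropy increases strictly in its first argument on $[p,1]$, we get $\mu((\bar q,\infty))\le1-\alpha$.
\end{proof}

For comparison, \cite[Theorem 5.2]{BZ21} shows that a step reward maximizes a given quantile among rank-based rewards in the limiting model. Theorem \ref{thm:bound} fixes the prizes instead, and covers finite populations and all rules.

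\section{Leaderboard Formulation}\label{sec:leader}

\subsection{$N$-Player Game Model}

From now on, $(\F_t)$ is generated by $X$, and $A_i$ is the event that $X^i_1$ is among the $k$ largest terminal states. Ties have probability zero. For a freeze time $\tau\in[0,1]$, we let $\F^i_t$ be generated by $(X_{u\wedge\tau},X^i_u)_{u\le t}$. The case $\tau=0$ means no feedback, and $\tau=1$ is the closed-loop game with full information.

Consider any equilibrium. On $[0,\tau]$, martingale representation and Lemma \ref{lem:foc} give
\begin{gather}
dY^i=\tfrac12(a^i)^2dt+Z^i\cdot dW,\qquad Z^{ii}=a^i,\label{eq:Y}\\
de^{-Y^i}=-e^{-Y^i}Z^i\cdot dW+dK^i,\qquad K^i_t=\frac12\int_0^te^{-Y^i}\sum_{j\ne i}(Z^{ij})^2du.\label{eq:K}
\end{gather}
Since $Y^i$ and $e^{-Y^i}$ are both submartingales, every $\F_t$-measurable $\eta$ with values in $[0,\rho]$ satisfies
\begin{equation}\label{eq:sand}
|Y^i_t-\eta|\le e^\rho\,\E\big[|Y^i_\tau-\eta|\,\big|\,\F_t\big],\qquad t\le\tau .
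\end{equation}

Suppose that $\tau<1$. Given $\F_\tau$, the density of $\PP$ factorizes, so the continuations of the paths are independent. Let $\pi_i$ be the conditional law of $X^i_1$, and let $w_i(y)$ be the conditional probability that at most $k-1$ other agents finish above $y$. Then $Y^i_1=\rho w_i(X^i_1)$. On $[\tau,1]$, every $(\F^i_t)$-martingale is a stochastic integral against $W^i$, so $O^i$ is constant there. Lemma \ref{lem:foc} then gives $L^i_1/L^i_\tau=e^{Y^i_1-Y^i_\tau}$. With $\Gamma_i=\Gamma_{X^i_\tau,1-\tau}$, this means
\begin{equation}\label{eq:pi}
\pi_i=e^{\rho w_i-Y^i_\tau}\,\Gamma_i,\qquad e^{Y^i_\tau}=\Gamma_i(e^{\rho w_i}).
\end{equation}
In particular, $e^{-\rho}\Gamma_i\le\pi_i\le e^\rho\Gamma_i$.

\begin{theorem}\label{thm:exist}
The leaderboard game has a Nash equilibrium for all $N$, $k$, $x$, $\rho$ and $\tau\in[0,1]$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $N$.

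\textit{(i) After the freeze.} Let $\tau<1$. The $N$-tuples $w$ of nondecreasing functions $\R\to[0,1]$ form a convex set, which is compact in $L^1(\Gamma)^N$ by Helly's theorem. For $z\in\R^N$, take independent variables with laws proportional to $e^{\rho w_j}\Gamma_{z_j,1-\tau}$. Let $\mathcal T_i(z,w)(y)$ be the probability that at most $k-1$ of those with $j\ne i$ exceed $y$.

The map $\mathcal T$ is jointly continuous. Schauder's theorem gives a fixed point $w^z$ for each $z$. The fixed-point correspondence has a closed graph and compact values, so $w^z$ can be chosen Borel in $z$. Given $X_\tau=z$, the optimal feedbacks for the rewards $\rho w^z_i$ are mutual best responses. They are uniformly in BMO, and their values are
\[
g^i(z)=\log\Gamma_{z_i,1-\tau}(e^{\rho w_i^z})\in[0,\rho].
\]
If $\tau=1$, let $g^i(z)$ be the prize of agent $i$ at the terminal configuration $z$.

\textit{(ii) Before the freeze.} We may assume $\tau>0$. It suffices to find a bounded solution, with $\int Z\,dX$ in BMO, of
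\begin{equation}\label{eq:bsde}
dY^i=-\Big(\tfrac12(Z^{ii})^2+\sum_{j\ne i}Z^{jj}Z^{ij}\Big)dt+Z^i\cdot dX,\qquad Y^i_\tau=g^i(X_\tau).
\end{equation}
Indeed, let each agent $j$ use $Z^{jj}$ before $\tau$ and the feedback from (i) afterwards. Then any strategy $a$ gives agent $i$ at most $Y^i_0-\frac12\E\int_0^\tau(a-Z^{ii})^2dt$, and the proposed strategy gives $Y^i_0$.

The generator has the form $z^i\cdot l^i(z)$ with $l^i$ linear, so it satisfies conditions (BF) and (wAB) of \cite{XZ}. By \cite[Theorem 2.14]{XZ}, for bounded Lipschitz terminal data the system has a bounded continuous Markovian BMO solution from every starting point. Take Lipschitz $g_n\to g$ almost everywhere, with components in $[0,\rho]$. Denote the solutions by $Y_n=u_n(t,X_t)$ and $Z_n$.

Under the law $\PP_n$ with drifts $Z^{jj}_n$, equations \eqref{eq:Y} and \eqref{eq:K} hold. Hence $0\le u^i_n\le\rho$, \eqref{eq:sand} holds, and $Z_n$ is bounded in BMO, uniformly in $n$ and in the starting point. The same is then true under $\PP^0$. Moreover, for some $\epsilon>0$ and all random variables $0\le\xi\le\rho$,
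\begin{equation}\label{eq:RH}
\E_n[\xi|\F_t]\le C\,\E^0[\xi|\F_t]^\epsilon,\qquad \E^0[\xi|\F_t]\le C\,\E_n[\xi|\F_t]^\epsilon .
\end{equation}

\textit{(iii) Compactness.} We use the classical oscillation argument. Suppose that $m\le u^i_n\le m+o$ on a cylinder $\mathcal C_r=[t,t+r^2]\times\{|y-z|\le r\}$, where $t+r^2\le\tau$ and $o\le\rho$. At time $t+r^2$, one of the sets $\{u_n^i\le m+o/2\}$ and $\{u_n^i\ge m+o/2\}$ covers half of the ball $\{|y-z|\le r/2\}$.

From any point of $\mathcal C_{r/2}$, the process stays in $\mathcal C_r$ and ends in that part of the ball with $\PP^0$-probability at least $c$. By \eqref{eq:RH}, the same holds under $\PP_n$ with another $c$. In the first case, the submartingale $Y^i_n$ gives $u^i_n\le m+o-co/2$ on $\mathcal C_{r/2}$. In the second, the submartingale $e^{-Y_n^i}$ gives $u^i_n\ge m+c(1-e^{-o/2})$ there. So the oscillation contracts by a fixed factor, and a subsequence of $u_n$ converges locally uniformly on $[0,\tau)\times\R^N$.

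For $t<\tau$, It\^o's formula gives
\[
\E^0\!\int_0^t|Z_n-Z_m|^2du\le\E^0|Y_{n,t}-Y_{m,t}|^2+C\,\E^0\Big[\sup_{[0,t]}|Y_n-Y_m|\int_0^t(|Z_n|^2+|Z_m|^2)du\Big].
\]
The right side tends to zero by bounded convergence and \eqref{eq:JN}. The limit $(Y,Z)$ solves the equation in \eqref{eq:bsde} on $[0,\tau)$, and $Z$ is in BMO by Fatou's lemma.

Finally, apply \eqref{eq:sand} and \eqref{eq:RH} with $\eta_t=\E^0[g^i(X_\tau)|\F_t]$ and let $n\to\infty$. This yields $|Y^i_t-\eta_t|\le C\,\E^0[|g^i(X_\tau)-\eta_t|\,|\F_t]^\epsilon$. The right side tends to zero in probability as $t\uparrow\tau$, so the terminal condition holds.
\end{proof}

\subsection{Convergence to the Limiting Model}

For $t<1$, define the running cutoff $Q_t$ and the proxy values $U^i_t$ by
\begin{equation}\label{eq:Q}
U^i_t=V(t,X^i_t-Q_t),\qquad \sum_ie^{-U^i_t}=N\beta .
\end{equation}
Thus $Q_t$ is the mean-field cutoff for the current empirical measure, and $Q_0=\bar q$. Let $n(y)=\#\{i:X^i_1>y\}$ and $F^N=1-n/N$.

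The first estimate concerns the game after the freeze. Its constant does not depend on $N$, $k$, $\tau$ or the positions of the agents. For $\tau<1$, set $p_i(y)=\pi_i((y,\infty))$ and $M=\sum_ip_i$. Define $\hat q$ by $M(\hat q)=k$, and put
\begin{gather*}
\Sigma^2=\sum_ip_i(\hat q)(1-p_i(\hat q)),\qquad G(y)=\exp\Big(-\frac{(M(y)-k)^2}{2\Sigma^2+3|M(y)-k|}\Big),\\
\Theta(p)=1-(1-e^{-\rho})p-e^{-\rho p},\qquad \mathcal J=\sum_i\pi_i(\Theta(w_i)).
\end{gather*}
The function $\Theta$ is positive on $(0,1)$ and satisfies $\Theta(p)\le C\min(p,1-p)$.

\begin{lemma}\label{lem:freeze}
If $\tau<1$, then in every equilibrium, almost surely,
\begin{gather}
|w_i-\one_{(\hat q,\infty)}|\le G,\qquad \sum_i\Gamma_i(G)\le C(1+\Sigma),\label{eq:G}\\
0\le N\beta-\sum_ie^{-Y^i_\tau}=\mathcal J\le C(1+\Sigma),\label{eq:J}\\
\sum_i|Y^i_\tau-U^i_\tau|^2\le C.\label{eq:freeze}
\end{gather}
\end{lemma}

\begin{proof}
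Condition on $\F_\tau$ and put $u=|M(y)-k|$. The number of other agents above $y$ is a sum of independent Bernoulli variables, with mean $M(y)-p_i(y)$ and variance at most $\Sigma^2+u$. For $y>\hat q$, losing requires this number to exceed its mean by at least $u$. For $y\le\hat q$, winning requires it to fall short by at least $u$. Bernstein's inequality gives the first part of \eqref{eq:G}. Since $\sum_i\pi_i(dy)=-dM(y)$,
\[
\sum_i\pi_i(G)\le2\int_0^\infty e^{-u^2/(2\Sigma^2+3u)}du\le C(1+\Sigma),
\]
which gives the second part. Next, $\E[e^{-\rho\one_{A_i}}|\F^i_1]$ equals $e^{-\rho w_i}+\Theta(w_i)$ evaluated at $X^i_1$. Integrating against \eqref{eq:pi} and summing gives \eqref{eq:J}.

By \eqref{eq:pi} and \eqref{eq:G},
\begin{equation}\label{eq:qhat}
|Y^i_\tau-V(\tau,X^i_\tau-\hat q)|\le C\,\Gamma_i(G).
\end{equation}
Let $I$ be the closed interval between $\hat q$ and $Q_\tau$. The differences $e^{-V(\tau,X^i_\tau-\hat q)}-e^{-U^i_\tau}$ have a common sign and are comparable in size to $\Gamma_i(I)$. By \eqref{eq:Q}, \eqref{eq:J} and \eqref{eq:qhat}, their sum is at most $C(1+\Sigma)$ in absolute value. Hence the numbers $d_i=\Gamma_i(G+\one_I)$ satisfy
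\[
|Y^i_\tau-U^i_\tau|\le Cd_i,\qquad \sum_id_i\le C(1+\Sigma).
\]

It remains to show that $\max_id_i\le C/(1+\Sigma)$. Let $I'$ be any interval containing $\hat q$, of length $\ell\sqrt{1-\tau}$. Since $\varphi\ge\frac12\Phi(1-\Phi)$, the logit of $\Phi$ has slope at least $\frac12$. Together with the comparability of $\pi_j$ and $\Gamma_j$, this implies
\[
\Gamma_j(I')\ge c\,p_j(\hat q)(1-p_j(\hat q))\min(1,\ell)\quad\text{for all }j.
\]
Also $\Gamma_i(I')\le\min(1,\ell)$. Summing over $j$, we obtain $(1+\Sigma^2)\Gamma_i(I')\le C\sum_j\Gamma_j(I')$. The superlevel sets of $G$ are intervals containing $\hat q$, and so is $I$. Integrating over levels gives $(1+\Sigma^2)d_i\le C\sum_jd_j\le C(1+\Sigma)$, which proves \eqref{eq:freeze}.
\end{proof}

Let $\nu=e^\rho(e^\rho-1)^2/6$, and define
\[
(\Lambda,\tau')=\begin{cases}\big((1-\tau)^{-\nu}\log N,\ \tau\big),&\tau<1,\\[2pt] \big(N^{5/12},\ 1-N^{-24}\big),&\tau=1 .\end{cases}
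\]

\begin{theorem}\label{thm:conv}
Suppose that $\tau<1$, or that $\tau=1$ and $\rho\le1/4$. For all $N$, $k$ and $x$, every Nash equilibrium satisfies
\begin{gather}
\frac1N\sum_i\Big(|v_i-V(0,x_i-\bar q)|^2+\E\int_0^{\tau'}|a^i_t-B(t,X^i_t-Q_t)|^2dt\Big)\le\frac{C\Lambda}N,\label{eq:conv1}\\
\sup_y\E|F^N(y)-\bar F(y)|^2\le\frac{C\Lambda}N .\label{eq:conv2}
\end{gather}
Moreover, $K:=\sum_iK^i_\tau$ satisfies $\E K\le C\Lambda$.
\end{theorem}

\begin{proof}
\textit{(i) Dynamics of the proxy.} Write $s=1-t$ and $z_i=(X^i_t-Q_t)/\sqrt s$. Let $B_i$ and $B_i'$ be $B$ and $\partial_zB$ at $(t,X^i_t-Q_t)$, and put
\[
\delta_i=a^i-B_i,\qquad \theta_i=\frac{e^{-U^i}B_i}{\sum_je^{-U^j}B_j},\qquad \theta_*=\max_i\theta_i,\qquad\epsilon_i=|\theta|^2-2\theta_i .
\]
Here $|\cdot|$ is the Euclidean norm, so $|\theta|^2\le\theta_*$ and $|\epsilon_i|\le2\theta_*$. By the implicit function theorem, $Q_t$ is a smooth function of $(t,X_t)$ with spatial gradient $\theta$. Write $dQ=\ell\,dt+\theta\cdot dW$. By It\^o's formula and \eqref{eq:V},
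\[
dU^i=\big(\tfrac12B_i^2+B_i(\delta_i-\ell)+\tfrac12B_i'\epsilon_i\big)dt+B_i(dW^i-\theta\cdot dW).
\]
The drift of $\sum_ie^{-U^i}$ vanishes, which gives
\[
\ell=\theta\cdot\delta-\tfrac12\sum_j\theta_j\epsilon_j\big(z_j/\sqrt s+2B_j\big).
\]
So $\psi^i=Y^i-U^i$, which lies in $[-\rho,\rho]$, satisfies
\begin{equation}\label{eq:psi}
d\psi^i=\big(\tfrac12\delta_i^2+B_i\,\theta\cdot\delta+r_i\big)dt+\Delta^i\cdot dW,\qquad r_i=B_i(\ell-\theta\cdot\delta)-\tfrac12B_i'\epsilon_i,
\end{equation}
where $\Delta^{ii}=\delta_i+B_i\theta_i$ and $\Delta^{ij}=Z^{ij}+B_i\theta_j$ for $j\ne i$.

With $m=(e^\rho-1)/\sqrt{2\pi}$, we claim that in every configuration
\begin{equation}\label{eq:key}
|B|^2|\theta|^2\le\frac{m^2}s,\qquad |r|^2\le\frac{C\log N}{s^2}.
\end{equation}
By \eqref{eq:V}, $B_i\le e^{-U^i}m/\sqrt s$. Hence $|B|^2\le(m/\sqrt s)\sum_je^{-U^j}B_j$ and $\theta_*\le(m/\sqrt s)/\sum_je^{-U^j}B_j$. Multiplying these gives the first bound.

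For the second, let $z_*$ be the $z_j$ of smallest modulus and let $P=\sum_j\varphi(z_j)$. The quantities $\sqrt sB_j$ and $P\theta_j$ are comparable to $\varphi(z_j)$, and $s|B_j'|\le C(1+|z_j|)\varphi(z_j)$. Therefore
\[
|B|^2\theta_*\le C\varphi(z_*)^2/s,\qquad |B'|^2\theta_*\le C/s^2 .
\]
By Jensen's inequality,
\[
\exp\Big(\frac12\sum_j\theta_j(z_j^2-z_*^2)\Big)\le\sum_j\theta_j\frac{\varphi(z_*)}{\varphi(z_j)}\le CN .
\]
Consequently $s^2|r|^2\le C\varphi(z_*)^2(1+z_*^2+\log N)+C\le C\log N$, as claimed.

\textit{(ii) Energy estimate.} Let $h(\psi)=e^{-\psi}-1+\psi$. On $[-\rho,\rho]$, this function is comparable to $\psi^2$, and
\[
h'+h''=1,\qquad e^{-\rho}\le h''\le e^\rho,\qquad (h')^2\le2e^\rho h .
\]
Write $H=\sum_ih(\psi^i)$, $\mathbf h=(h'(\psi^i))_i$ and $\mathcal Z=\sum_{i\ne j}(Z^{ij})^2$. We have $(\Delta^{ii})^2\ge\delta_i^2-2|\delta_i|B_i\theta_i$ and $(\Delta^{ij})^2\ge\frac12(Z^{ij})^2-B_i^2\theta_j^2$. By \eqref{eq:psi} and \eqref{eq:key}, the drift of $H$ is thus at least
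\[
\tfrac12|\delta|^2+c\mathcal Z-(|\mathbf h|+e^\rho)\frac{m|\delta|}{\sqrt s}-|\mathbf h||r|-\frac Cs .
\]
Now $|\mathbf h|^2\le2e^\rho H$, and $\nu>e^\rho m^2$ because $2\pi>6$. By Young's inequality, the drift is at least
\[
c(|\delta|^2+\mathcal Z)-\frac{\nu H+C\log N}s .
\]
Gronwall's lemma, applied backward from $\tau'$, yields
\begin{equation}\label{eq:energy}
H_0+c\,\E\int_0^{\tau'}(|\delta|^2+\mathcal Z)dt\le(1-\tau')^{-\nu}\big(\E H_{\tau'}+C\log N\big).
\end{equation}
If $\tau<1$, then $H_\tau\le C$ by Lemma \ref{lem:freeze}. This proves \eqref{eq:conv1} and $\E K\le C\Lambda$ in that case.

\textit{(iii) The case $\tau=1$.} For $i\ne j$, let $E_{ij}$ be the event that $|X^i_t-X^j_t|\le N^{-6}$ for some $t\in[\tau',1]$. Put $L=L^i_1L^j_1$. Under $L^{-1}\PP$, the states $X^i$ and $X^j$ are independent Brownian motions, so $E_{ij}$ has probability at most $CN^{-6}$.

We have $L=e^{\mathsf m+\langle\mathsf m\rangle/2}$, where $\mathsf m=\int_0^1(a^idW^i+a^jdW^j)$. The Cauchy--Schwarz inequality gives $\E L\le(\E e^{3\langle\mathsf m\rangle})^{1/2}$. This is at most $C$ by Lemma \ref{lem:foc} and \eqref{eq:JN}, since $3\rho^2/2<1$. Cauchy--Schwarz under $L^{-1}\PP$ then gives $\PP(E_{ij})\le CN^{-3}$. So $E=\bigcup E_{ij}$ has probability at most $C/N$.

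Let $A_i'$ be the event that $i$ is among the top $k$ at time $\tau'$. Off $E$, it coincides with $A_i$. By \eqref{eq:sand},
\[
\sum_i\E|Y^i_{\tau'}-\rho\one_{A'_i}|\le C,\qquad \E\sum_i(K^i_1-K^i_{\tau'})\le\sum_i\E|Y^i_1-Y^i_{\tau'}|\le C .
\]
Let $y$ be the midpoint of the $k$-th and $(k+1)$-th largest states at time $\tau'$. Off $E$,
\[
|V(\tau',X^i_{\tau'}-y)-\rho\one_{A_i'}|\le C\Phi(-N^6/2)\le C/N .
\]
Hence the differences $e^{-V(\tau',X^i_{\tau'}-y)}-e^{-U^i_{\tau'}}$ have a sum bounded by $C$ in absolute value. They also have a common sign, so $\sum_i|U^i_{\tau'}-\rho\one_{A_i'}|\le C$ off $E$. It follows that $\E H_{\tau'}\le C$. For $\rho\le1/4$ we have $24\nu<0.415<5/12$. So \eqref{eq:energy} again gives \eqref{eq:conv1} and $\E K\le C\Lambda$.

\textit{(iv) The empirical distribution.} Let $f$ be Borel with $|f|\le1$. Put $f^i_t=\Gamma_{X^i_t,\tau-t}(f)$, and let $\partial f^i_t$ be its spatial derivative. In the product rule for $f^ie^{-Y^i}$, the terms in $a^i\partial f^i\,dt$ cancel. Therefore
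\begin{equation}\label{eq:ito}
\sum_if(X^i_\tau)e^{-Y^i_\tau}=\sum_ie^{-v_i}\Gamma_{x_i,\tau}(f)+\sum_i\int_0^\tau f^idK^i+\mathsf M^f,
\end{equation}
where
\[
\mathsf M^f=\sum_i\int_0^\tau e^{-Y^i}(\partial f^i-f^ia^i)dW^i-\sum_j\int_0^\tau\sum_{i\ne j}f^ie^{-Y^i}Z^{ij}dW^j .
\]
It\^o's formula for $(f^i)^2$ and Lemma \ref{lem:foc} give $\E\int_0^\tau(\partial f^i)^2dt\le C$. By Cauchy--Schwarz in the inner sum, $\E(\mathsf M^f)^2\le CN(1+\E K)\le CN\Lambda$.

Take $f=1$ in \eqref{eq:ito}. The left side is $N\beta+O(\sqrt N)$ by \eqref{eq:J}, and exactly $N\beta$ if $\tau=1$. The first sum on the right is $N\beta+O(\sqrt{N\Lambda})$ by \eqref{eq:conv1}. Hence $\|K\|_{L^2}\le C\sqrt{N\Lambda}$. For general $f$ we conclude that
\begin{equation}\label{eq:lln}
\Big\|\sum_if(X^i_\tau)e^{-Y^i_\tau}-\sum_ie^{-U^i_0}\Gamma_{x_i,\tau}(f)\Big\|_{L^2}\le C\sqrt{N\Lambda}.
\end{equation}

We deduce that
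\begin{equation}\label{eq:lln2}
\Big\|\sum_if(X^i_1)e^{-\rho\one_{A_i}}-\sum_ie^{-U^i_0}\Gamma_{x_i,1}(f)\Big\|_{L^2}\le C\sqrt{N\Lambda}.
\end{equation}
For $\tau=1$ this is \eqref{eq:lln}. For $\tau<1$, we have
\[
\sum_i|\one_{A_i}-w_i(X^i_1)|\le|n(\hat q)-k|+\sum_iG(X^i_1).
\]
The right side has $L^2$ norm at most $C\sqrt N$, by conditional independence and \eqref{eq:G}. The variables $f(X^i_1)e^{-\rho w_i(X^i_1)}$ are bounded and conditionally independent, with conditional means $e^{-Y^i_\tau}\Gamma_i(f)$. So \eqref{eq:lln2} follows from \eqref{eq:lln} applied to $y\mapsto\Gamma_{y,1-\tau}(f)$.

Finally, take $f=\one_{(-\infty,y]}$ and put $\chi(u)=\min(u,\alpha)+e^{-\rho}(u-\alpha)_+$. The first sum in \eqref{eq:lln2} is $N\chi(F^N(y))$. The second is $N\chi(\bar F(y))$, by \eqref{eq:mu}. Since $\chi^{-1}$ is Lipschitz, \eqref{eq:conv2} follows.
\end{proof}

\subsection{The Effect of Feedback}

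Let $x=0$. Denote by $\bar\mu^+$ and $\bar\mu^-$ the law $\bar\mu$ conditioned on $(\bar q,\infty)$ and on $(-\infty,\bar q]$. Let $\bar X$ be the state in the mean-field equilibrium, and let $S_t=S(t,\bar X_t-\bar q)$ be its conditional probability of selection. Define
\begin{equation}\label{eq:kappa}
\varsigma(\tau)^2=\E[S_\tau(1-S_\tau)],\qquad \kappa(\tau)=\frac{\varsigma(\tau)}{\beta}\int_\R\Theta(\Phi(z))\,dz .
\end{equation}
The martingale $S_t$ starts at $1-\alpha$, ends in $\{0,1\}$ and has a positive diffusion coefficient. Hence $\varsigma^2$ decreases strictly from $\alpha(1-\alpha)$ to $0$. In particular, $\kappa$ is strictly decreasing and $\kappa(1)=0$.

\begin{theorem}\label{thm:exp}
Let $x=0$, fix $\rho>0$, and let $N\to\infty$ with $\alpha=1-k/N$ converging to a limit in $(0,1)$. All mean-field quantities are evaluated at this $\alpha$. Assume one of the following:
\begin{itemize}
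\item[(a)] $\tau<1$ is fixed, and $\kappa=\kappa(\tau)$;
\item[(b)] $1-\tau=N^{-\epsilon}$ for some fixed $0<\epsilon<1/(2\nu)$, and $\kappa=0$;
\item[(c)] $\tau=1$, $\rho\le1/4$, and $\kappa=0$.
\end{itemize}
Then, for every sequence of Nash equilibria and every Lipschitz function $f$,
\begin{align}
\frac1k\,\E\sum_if(X^i_1)\one_{A_i}&=\Big(1-\frac\kappa{\sqrt N}\Big)\bar\mu^+(f)+\frac\kappa{\sqrt N}f(\bar q)+o(N^{-1/2}),\label{eq:win}\\
\frac1{N-k}\,\E\sum_if(X^i_1)\one_{A_i^c}&=\Big(1-\frac\kappa{\sqrt N}\Big)\bar\mu^-(f)+\frac\kappa{\sqrt N}f(\bar q)+o(N^{-1/2}),\label{eq:lose}\\
\frac1N\sum_iv_i&=\bar v+\frac\kappa{\sqrt N}+o(N^{-1/2}).\label{eq:pay}
\end{align}
\end{theorem}

\begin{proof}
In all three cases, $\Lambda\log N=o(\sqrt N)$. Constants may now depend on $f$ and on the limit of $\alpha$. By Lemma \ref{lem:foc} and \eqref{eq:JN}, $\PP(|X^i_1|>y)\le Ce^{-cy^2}$.

\textit{(i) Agents misclassified by the limiting cutoff.} Let $D$ be the set of $i$ for which $\one_{A_i}\ne\one_{\{X^i_1>\bar q\}}$. Then
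\[
R:=\E\sum_{i\in D}|X^i_1-\bar q|=\int_{\bar q}^\infty\E(n(y)-k)_+\,dy+\int_{-\infty}^{\bar q}\E(k-n(y))_+\,dy .
\]
Each integrand has the form $\E(\zeta-d)_+$. Here $\E\zeta^2\le CN\Lambda$ by \eqref{eq:conv2}, and $d=N|\bar F(y)-\alpha|\ge cN\min(1,|y-\bar q|)$. Use the bound $\|\zeta\|_{L^2}$ for $|y-\bar q|\le1/N$, the bound $\E\zeta^2/d$ for the remaining $|y|\le\log N$, and the Gaussian tail bound beyond. This gives $R\le C\Lambda\log N=o(\sqrt N)$.

\textit{(ii) An exact identity.} Let $\phi$ be bounded and Borel. Apply \eqref{eq:ito} to $y\mapsto\Gamma_{y,1-\tau}(\phi)$ and use \eqref{eq:pi} to obtain
\begin{equation}\label{eq:id}
\E\sum_i\phi(X^i_1)e^{-\rho\one_{A_i}}=\Gamma(\phi)\sum_ie^{-v_i}+\E\sum_i\int_0^\tau\Gamma_{X^i_t,1-t}(\phi)\,dK^i_t+\E\sum_i\pi_i\big(\phi\,\Theta(w_i)\big).
\end{equation}
If $\tau=1$, the last term is absent and we set $\mathcal J=0$. Taking $\phi=1$ gives
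\begin{equation}\label{eq:mass}
\sum_ie^{-v_i}=N\beta-\E K-\E\mathcal J=N\beta-\E\mathcal J+o(\sqrt N).
\end{equation}

\textit{(iii) Asymptotics of $\mathcal J$.} We show that $\E\mathcal J=\beta\kappa\sqrt N+o(\sqrt N)$. There is nothing to prove in case (c). Otherwise $M(y)=\E[n(y)|\F_\tau]$, so \eqref{eq:conv2} at points on either side of $\bar q$ shows that $\hat q-\bar q\to0$ in probability.

In case (b), fix $\eta>0$. By \eqref{eq:lln}, the fraction of agents with $|X^i_\tau-\bar q|\le\eta$ is at most $C\eta+o(1)$ in probability. For the other agents,
\[
p_i(\hat q)(1-p_i(\hat q))\le e^\rho\,\Phi\big(-|X^i_\tau-\hat q|/\sqrt{1-\tau}\big),
\]
which tends to zero in probability, uniformly in $i$. Hence $\Sigma^2/N\to0$ in probability, and \eqref{eq:J} gives $\E\mathcal J=o(\sqrt N)$.

In case (a), \eqref{eq:pi} and \eqref{eq:G} give $|p_i(\hat q)-S(\tau,X^i_\tau-\hat q)|\le C\Gamma_i(G)$. The functions $S(\tau,\cdot)$ and $V(\tau,\cdot)$ are Lipschitz. So, by \eqref{eq:G} and \eqref{eq:qhat},
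\[
\frac{\Sigma^2}N=\frac1N\sum_i\big[S(1-S)e^V\big](\tau,X^i_\tau-\bar q)\,e^{-Y^i_\tau}+o(1)
\]
in probability. The law of $\bar X_\tau$ is $\beta e^{V(\tau,\cdot-\bar q)}\Gamma_{0,\tau}$. Thus \eqref{eq:lln} gives $\Sigma^2/N-\varsigma(\tau)^2\to0$ in probability.

Now change variables to $z=(k-M(y))/\sqrt N$, so that $\sum_i\pi_i(dy)=\sqrt N\,dz$. Then $\mathcal J/\sqrt N=\int\Theta_N(z)dz$, where $\Theta_N(z)$ is a convex combination of the numbers $\Theta(w_i(y))$, and is zero outside the range of $z$. For fixed $z$, the number of other agents above $y$ has conditional mean $k-z\sqrt N+O(1)$ and conditional variance $\Sigma^2+O(\sqrt N)$. By the Berry--Esseen theorem,
\[
\max_i|w_i(y)-\Phi(z/\varsigma(\tau))|\to0\quad\text{in probability}.
\]
By \eqref{eq:G}, $\Theta_N(z)\le C\exp(-z^2/(2+3|z|))$. Dominated convergence gives
\[
\frac{\E\mathcal J}{\sqrt N}=\varsigma(\tau)\int_\R\Theta(\Phi(z))dz+o(1)=\beta\kappa+o(1).
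\]

\textit{(iv) Conclusion.} By \eqref{eq:mass},
\begin{equation}\label{eq:mass2}
\sum_ie^{-v_i}=N\beta\big(1-\kappa/\sqrt N\big)+o(\sqrt N).
\end{equation}
Since $\sum_i(v_i-\bar v)^2\le C\Lambda$, a Taylor expansion gives \eqref{eq:pay}.

Put $\phi=(f-f(\bar q))\one_{(\bar q,\infty)}$. For $i\notin D$,
\[
(f(X^i_1)-f(\bar q))\one_{A_i}=e^\rho\phi(X^i_1)e^{-\rho\one_{A_i}},
\]
and for $i\in D$ the two sides differ by at most $C|X^i_1-\bar q|$. Apply \eqref{eq:id} to $\phi\one_{[-\log N,\log N]}$. The truncation costs $o(1)$ by the tail bound. The second term on the right is $O(\Lambda\log N)$. The third is $O(R)$, because $|\phi(y)|\le C|y-\bar q|$ and
\[
\Theta(w_i(X^i_1))\le C\min(w_i,1-w_i)(X^i_1)\le C\,\PP(i\in D\,|\,\F^i_1).
\]
Therefore
\[
\E\sum_i(f(X^i_1)-f(\bar q))\one_{A_i}=e^\rho\,\Gamma(\phi)\sum_ie^{-v_i}+o(\sqrt N).
\]
Since $N\beta e^\rho\Gamma(\phi)=k(\bar\mu^+(f)-f(\bar q))$, equation \eqref{eq:mass2} gives \eqref{eq:win}. The same argument with $\phi=(f-f(\bar q))\one_{(-\infty,\bar q]}$, without the factor $e^\rho$, gives \eqref{eq:lose}.
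\end{proof}

Identity \eqref{eq:mass} explains the result. Any uncertainty about the cutoff that is resolved by the other agents' noise raises payoffs above the bound of Theorem \ref{thm:bound}. When it is released gradually on a leaderboard, its total contribution is $\E K=O(\Lambda)$. When it is withheld, about $\sqrt N$ agents finish without knowing their fate, and together they contribute $\E\mathcal J$, of order $\sqrt N$.

\section{Application to Early-Stage Venture Investments}\label{sec:app}

As in \cite{FFB}, interpret $X^i$ as the normalized market value of a start-up, and $\rho$ as the worth of the next funding round. The venture capital firm chooses how long to circulate the valuations of the cohort. With $x=0$, the expected terminal value of a start-up equals its expected cumulative effort.

\begin{corollary}\label{cor}
Let $x=0$, fix $\rho>0$, and let $\alpha\to\alpha_\infty\in(0,1)$. Fix $0\le\tau_1<\tau_2\le1$, with $\rho\le1/4$ if $\tau_2=1$. For all large $N$, compared with any equilibrium for $\tau_1$, any equilibrium for $\tau_2$ has
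\begin{itemize}
\item[(i)] a higher expected average value of the selected start-ups;
\item[(ii)] a lower expected average value of the rejected start-ups;
\item[(iii)] a lower average payoff and a higher average effort cost.
\end{itemize}
There is a level $\alpha_\rho\in(0,1/2)$, depending only on $\rho$, such that the expected average effort is lower if $\alpha_\infty>\alpha_\rho$ and higher if $\alpha_\infty<\alpha_\rho$. Each of these differences has exact order $N^{-1/2}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:exp} with $f(y)=y$, and recall that $\kappa(\tau_2)<\kappa(\tau_1)$. The means of $\bar\mu^+$ and $\bar\mu^-$ lie strictly above and below $\bar q$, which gives (i) and (ii). Item (iii) follows from \eqref{eq:pay}.

The expected average effort is $\bar m+\kappa(\bar q-\bar m)/\sqrt N+o(N^{-1/2})$, where $\bar m=\beta(e^\rho-1)\varphi(\bar q)$ is the mean of $\bar\mu$. We have
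\[
\frac{\bar q-\bar m}\beta=\bar q+(e^\rho-1)\big(\bar q\,\Phi(-\bar q)-\varphi(\bar q)\big).
\]
The right side has derivative $1+(e^\rho-1)\Phi(-\bar q)\ge1$ in $\bar q$ and is negative at $0$. Also, $\bar q$ increases from $-\infty$ to $\infty$ with $\alpha$. So the sign changes exactly once, at a level $\alpha_\rho$ where $\bar q>0$.

At that level, $(1-\alpha_\rho)\,\mathsf e(\bar q)=\alpha_\rho\,\mathsf e(-\bar q)$, where $\mathsf e(q)=\E[\xi-q\,|\,\xi>q]$ for $\xi\sim\Gamma$. The Gaussian mean excess $\mathsf e$ is strictly decreasing, so $\alpha_\rho<1/2$.
\end{proof}

For a large and selective cohort, such as the top $5\%$ considered in \cite{FFB}, the preferred policy thus depends on the firm's stake. A firm that holds only the selected start-ups gains from circulating valuations for longer. A firm with equal stakes in the whole cohort gains from withholding them. The combination of better winners and less total effort agrees qualitatively with the estimates in \cite{LM}. The start-ups, on average, prefer less feedback.

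\section{Discussion and Concluding Remarks}\label{sec:conclusion}\label{sec:end}

For every prize, the quantilized mean-field equilibrium describes all Nash equilibria of the selection competition once the leaderboard is frozen for a fixed final period, however short. For a common initial state, feedback enters at order $N^{-1/2}$ through the single number $\kappa(\tau)$. By Theorems \ref{thm:bound} and \ref{thm:exp}(b), a leaderboard with a vanishing freeze then maximizes the average effort cost up to $o(N^{-1/2})$, among all rules for awarding the prizes and all feedback policies. A fixed freeze falls short by $\kappa(\tau)/\sqrt N$.

The results have three limits. First, we have not proved convergence for $\tau=1$ and $\rho>1/4$. The coefficient $\nu/(1-t)$ in the energy estimate is not integrable at the deadline, and our argument absorbs the resulting loss only for small $\nu$. We do not know whether large prizes allow a cutoff that stays random in the limit. Second, Theorem \ref{thm:conv} allows arbitrary public initial states, but Theorem \ref{thm:exp} is proved only for a common one. Third, the proofs use equal prizes and identical quadratic costs. Several prize levels and heterogeneous efficiencies remain to be treated.

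\end{document}
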